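\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{df}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\En}{\mathcal{E}}
\title{Spectral Graph Approximation on an Optimal Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many entries of an unknown similarity matrix must be observed to approximate its Laplacian spectrally. For $n$ vertices, minimum degree $d$, spectral gap $\lambda$, error $\epsilon$ and failure probability $\delta$, the answer is of order
\[
n^2\min\left\{1,\ \frac1{\epsilon^2}\left(\frac{\ln(n/\delta)}{d}+\frac{\ln(n/(d\delta))}{\lambda d^2}\right)\right\}.
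\]
Uniform sampling attains this budget, and no adaptive algorithm does better in the worst case. The upper bound follows from a new matrix concentration inequality in which every edge has its own exponent. It improves a theorem of Fetaya, Shamir and Ullman, and also the stronger guarantee given by effective resistances and the matrix Chernoff bound. For every graph $G$, we also determine up to a constant the uniform budget needed for all graphs whose weights are at least half those of $G$.
\end{abstract}

\section{Introduction}

Spectral methods for clustering and embedding start from a matrix $W$ of similarities between $n$ objects. When each similarity requires an experiment or a human judgment, reading all of $W$ may cost far more than the computation that follows. One then wants to recover the graph defined by $W$, up to a small multiplicative error in its Laplacian, from as few entries as possible.

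Fetaya, Shamir and Ullman \cite{FSU} analyzed the simplest strategy, which observes $m$ uniformly random entries and rescales them. Suppose that the weights lie in $[0,1]$, the degrees are at least $d$, and the normalized Laplacian has spectral gap $\lambda$. Their main result \cite[Theorem 2.1]{FSU} gives an $\epsilon$-spectral approximation with probability $1-\delta$ from
\begin{equation}\label{old}
m=\mathcal O\left(\frac{n^2}{\epsilon^2}\cdot\frac{\ln^2(n/\delta)}{\lambda^2d}\right)
\end{equation}
entries. They also showed that uniform sampling needs $\Omega(n^2/c)$ entries on an unweighted graph with minimum cut $c$.

The best general guarantee we know of comes from graph sparsification. The effective resistance argument of Spielman and Srivastava \cite{SS}, in the form given by the matrix Chernoff bound \cite{Tropp}, shows that
\begin{equation}\label{known}
m=\mathcal O\left(\frac{n^2}{\epsilon^2}\,\tau_{\max}\ln\frac n\delta\right)
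\end{equation}
suffices, where $\tau_{\max}$ is the largest leverage score of an edge. Von Luxburg, Radl and Hein \cite[Proposition 5]{LRH} proved a resistance estimate that gives $\tau_{\max}=\mathcal O(1/d+1/(\lambda d^2))$. Together these already improve \eqref{old}, so we take \eqref{known} as the bound to beat. More recently, He, Drineas and Khanna \cite{HDK} applied the matrix Chernoff bound to uniform sampling of graphs with $k$ clusters. They preserve the quadratic form on the top $n-k$ eigenvectors, again with a factor $\ln n$.

The bound \eqref{known} treats all $n$ dimensions as if they were as hard as the worst one. This is wasteful on a clustered graph, where only a few directions see the bottlenecks. We show that an edge need only pay for the logarithm of the total leverage of the edges that are at least as important as itself. Up to a constant, the resulting budget is never larger than \eqref{known}, and it is smaller by a factor $\ln n$ already for two loosely joined cliques. We then prove two matching lower bounds. One holds for every resistance geometry, and the other holds against all adaptive algorithms.

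Our analysis uses Tropp's method \cite{Tropp}, based on Lieb's theorem \cite{Lieb}, and the potential $\tr(\me^{X}-I-X)$ from the intrinsic dimension inequalities of Hsu, Kakade and Zhang \cite{HKZ} and Minsker \cite{Minsker}; see \cite{MR} for recent martingale versions. Those inequalities are the closest earlier work. They use one Laplace parameter for all summands, and applying them separately to each scale of leverage scores means dividing the error $\epsilon$ among the scales. The new step is to reveal the edges in decreasing order of leverage, and to raise the parameter along the way. The comparison of potentials that allows this resembles the analysis of exponential weights with a varying learning rate \cite{CL}.

\section{An Edge-by-Edge Approximation Guarantee}

Throughout, $G=(V,W)$ is a connected graph on $n\ge2$ vertices, with a weight $w_e\in[0,1]$ on each of the $N=\binom n2$ pairs. An edge is a pair of positive weight. We write $D$ for the diagonal matrix of degrees $d_v$, $L=L_G=D-W$ for the Laplacian, and $\En_G(f)=f^TL_Gf$. The eigenvalues of $D^{-1/2}LD^{-1/2}$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We assume $0<\epsilon<1$ and $0<\delta\le1/2$.

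\begin{df}
We call $\tilde G$ an $\epsilon$-spectral approximation of $G$ when $(1-\epsilon)L_G\preceq L_{\tilde G}\preceq(1+\epsilon)L_G$.
\end{df}

In \cite{FSU} the two graphs have the opposite roles. Our definition with error $\epsilon/(1+\epsilon)$ implies theirs with error $\epsilon$, and conversely, so only constants are affected.

\begin{df}
For a pair $e=\{u,v\}$ let $\chi_e=\mathbf 1_u-\mathbf 1_v$. Its effective resistance is $R(u,v)=\chi_e^TL^+\chi_e$, and its leverage score is $\tau_e=w_eR(u,v)$. Set
\[
T(t)=\sum_{e:\ \tau_e\ge t}\tau_e,\qquad
\Lambda_\delta(G)=\max_e\ \tau_e\ln\frac{2+T(\tau_e)}{\delta},
\]
where $e$ ranges over the edges.
\end{df}

The sampling scheme is that of \cite{FSU}. A uniformly random set of $m$ pairs is observed, and $p=m/N$. The graph $\tilde G$ has weight $w_e/p$ on the observed pairs and zero elsewhere. We use the functions
\[
\varphi(y)=\me^y-1-y,\qquad \Psi(y)=\frac y{\varphi(y)},\qquad h(\epsilon)=(1+\epsilon)\ln(1+\epsilon)-\epsilon\ge\frac{\epsilon^2}3 .
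\]

\begin{theorem}\label{main}
The probability that $\tilde G$ fails to be an $\epsilon$-spectral approximation of $G$ is at most
\begin{equation}\label{tail}
4\sum_e\tau_e\,\Psi\left(\frac{h(\epsilon)\,p}{\tau_e}\right).
\end{equation}
In particular, it is less than $\delta$ whenever $m\ge 18N\Lambda_\delta(G)/\epsilon^2$.
\end{theorem}

\begin{proof}[Proof sketch]
Monotonicity reduces the problem to independent sampling. We then apply the following lemma with a parameter $\beta_e$ proportional to $p/\tau_e$.

\begin{lemma}\label{conc}
Let $Y_1,\dots,Y_q$ be independent, bounded, random symmetric matrices of the same size. Suppose that $\E\,\me^{\beta_iY_i}\preceq I$ for some numbers $\beta_i>0$. Then for every $t>0$,
\[
P\left(\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\right)\le\sum_i\frac{-\beta_i\tr\E Y_i}{\varphi(\beta_it)} .
\]
\end{lemma}

The lemma holds because the potential $\tr\varphi(\beta Z)/\varphi(\beta t)$ of a partial sum $Z$ is nonincreasing in $\beta$ as long as $Z\preceq tI$. Raising the parameter before the threshold is reached therefore costs nothing. Full proofs are in Appendix \ref{appA}.
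\end{proof}

The leverage scores sum to $n-1$, so $\Lambda_\delta\le\tau_{\max}\ln((n+1)/\delta)$ and we recover \eqref{known}. Moreover $\Psi(y)\sim y\me^{-y}$ for large $y$. Thus each edge enters \eqref{tail} with the usual Chernoff exponent, computed from its own leverage score instead of the largest one. In terms of degrees and eigenvalues we obtain the following.

\begin{theorem}\label{spec}
If all degrees are at least $d\ge1$, then
\begin{equation}\label{eig}
\Lambda_\delta(G)\le\max_{2\le k\le n}\left(\frac8d+\frac4{\lambda_kd^2}\right)\ln\frac{2k}\delta .
\end{equation}
If also $\lambda_2\ge\lambda>0$, then $\tilde G$ is an $\epsilon$-spectral approximation with probability at least $1-\delta$ whenever
\begin{equation}\label{new}
m\ge\frac{432\,N\,\Gamma}{\epsilon^2},\qquad\text{where}\quad
\Gamma=\frac{\ln(n/\delta)}d+\frac{\ln(n/(d\delta))}{\lambda d^2}.
\end{equation}
\end{theorem}

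\begin{proof}[Proof sketch]
Once the first $k-1$ eigenvectors are removed, every edge has leverage $\mathcal O(1/d+1/(\lambda_kd^2))$. Edges with much larger scores lie mostly in the removed subspace, so their total leverage is $\mathcal O(k)$. For \eqref{new}, at most $4n/d$ eigenvalues are below $1/2$. See Appendix \ref{appB}.
\end{proof}

In \eqref{eig} the $k$th eigenvalue is charged $\ln(2k/\delta)$. A bounded number of small eigenvalues therefore brings no factor $\ln n$, whatever the degrees are.

We now ask whether Theorem \ref{main} can be improved. A lower bound for arbitrary estimators has to concern a class of graphs, and we attach one to each $G$. We call an algorithm \emph{accurate} on a class if, on each graph in the class, it outputs an $\epsilon$-spectral approximation with probability at least $1-\delta$.

\begin{df}
Let $\mathcal U(G)$ be the class of graphs on $V$ whose weights satisfy $w_e/2\le w'_e\le1$ for every pair $e$. For $S\subseteq V$ let $r(S)$ be the least resistance in $G$ between two distinct vertices of $S$, and set
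\[
M_\delta(G)=\max_{|S|\ge2}\ r(S)\ln\frac{|S|}\delta .
\]
\end{df}

\begin{theorem}\label{res}
\begin{enumerate}
\item[(a)] Every $G$ satisfies $\Lambda_\delta(G)\le12M_\delta(G)$.
\item[(b)] Let $n$ exceed an absolute constant, and let $\epsilon\le1/300$ and $\delta\le1/20$. For every $G$, the least $m$ for which some estimator using $m$ uniformly sampled pairs is accurate on $\mathcal U(G)$ is
\[
\Theta\left(n^2\min\{1,\ M_\delta(G)/\epsilon^2\}\right),
\]
with absolute constants. The rescaled sample attains this bound.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (a) we project onto the span of a net in the resistance metric. For the lower bound in (b), a separated set $S$ yields $\Omega(|S|)$ test vectors with disjoint supports and energy $\mathcal O(1/r(S))$. We hide one noisy bit in the energy of each. See Appendices \ref{appB} and \ref{appC}.
\end{proof}

Apart from $\delta$ and normalization, $M_\delta$ is the parameter that Kahn, Kim, Lov\'asz and Vu \cite{KKLV} introduced to estimate the cover time $t_{\rm cov}$ of a random walk. For an unweighted graph with edge set $E$, their Theorem 1.3 and the commute time identity give $r(S)\ln|S|\le t_{\rm cov}/|E|$ for all $S$. So for fixed $\delta$, a uniform sample that keeps $\mathcal O(t_{\rm cov}/\epsilon^2)$ edges on average is an $\epsilon$-spectral approximation.

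Part (b) concerns the class $\mathcal U(G)$. We do not claim that the rescaled sample needs the budget of Theorem \ref{main} on each individual graph.

\section{Graphs with Few Clusters}

Weak links between clusters make $\lambda$ small, and \eqref{old} then soon exceeds $n^2$. For this reason \cite[Section 3]{FSU} asks only that the clusters be recovered. Theorem \ref{res} shows what it costs to approximate the entire Laplacian, including the weak links. Let $V$ be partitioned into clusters $V_1,\dots,V_k$ with $k\ge2$.

\begin{assum}\label{in}
In the graph induced on each cluster, all effective resistances are at most $\rho>0$.
\end{assum}

\begin{assum}\label{out}
Every cut whose two sides are nonempty unions of clusters has weight at least $c>0$.
\end{assum}

If the induced graphs have degrees at least $d^{in}$ and spectral gaps at least $\lambda^{in}$, then Assumption \ref{in} holds with $\rho=2/(\lambda^{in}d^{in})$, by \eqref{coords} and \eqref{s1} below.

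\begin{theorem}\label{clus}
Under these assumptions, $\tilde G$ is an $\epsilon$-spectral approximation with probability at least $1-\delta$ whenever
\[
m\ge\frac{216N}{\epsilon^2}\max\left\{\rho\ln\frac n\delta,\ k\Big(\rho+\frac1c\Big)\ln\frac k\delta\right\}.
\]
\end{theorem}

\begin{proof}
We use the formula $R(u,v)=\max_f(f(u)-f(v))^2/\En_G(f)$, with $f$ nonconstant. Given $f$, let $J_i$ be the smallest interval containing $f(V_i)$. The energy of $f$ inside $V_i$ is at least $|J_i|^2/\rho$. The intervals leave at most $k-1$ gaps in $[\min f,\max f]$, of lengths $\ell_j$. Each gap is crossed by between-cluster edges of total weight at least $c$, so the energy between clusters is at least $c\sum_j\ell_j^2$. By Cauchy--Schwarz,
\[
(\max f-\min f)^2\le\Big(\sum_i|J_i|+\sum_j\ell_j\Big)^2\le k\Big(\rho+\frac1c\Big)\En_G(f).
\]
Hence $r(S)\le k(\rho+1/c)$ for every $S$. If $|S|>k$, two vertices of $S$ share a cluster, and $r(S)\le\rho$. The maximum in the statement is therefore at least $M_\delta(G)$, and Theorems \ref{main} and \ref{res}(a) apply.
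\end{proof}

For example, fix $\epsilon$ and $\delta$, and join two cliques of size $n/2$ by $c\le n/\ln n$ unit edges. Here $\rho=4/n$, so $\mathcal O(n^2/c)$ entries suffice. This meets the lower bound of \cite[Theorem 2.2]{FSU} up to a constant. In contrast, $\tau_{\max}\ge1/c$, so \eqref{known} asks for order $n^2\ln n/c$ entries. When $c\to\infty$ and $c=o(\ln n)$, the earlier bounds say nothing, although $o(n^2)$ entries are enough.

\section{Adaptive Sampling}

An adaptive algorithm chooses each pair after seeing the weights of the previous ones. It may be randomized and may output any weighted graph. Adaptivity helps in some clustering tasks \cite[Section 4]{FSU}, so one might hope that it lowers the budget \eqref{new}. In the worst case it does not.

\begin{theorem}\label{adapt}
Let $n$ exceed an absolute constant, and let $1\le d\le n/8$, $0<\lambda\le1/8$, $\epsilon\le1/300$ and $\delta\le1/20$. Consider the class of graphs on $n$ vertices with weights in $[0,1]$, degrees at least $d$ and $\lambda_2\ge\lambda$. Among adaptive algorithms accurate on this class, the optimal worst-case expected number of queries is
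\[
\Theta\left(n^2\min\{1,\ \Gamma/\epsilon^2\}\right),
\]
with $\Gamma$ as in \eqref{new} and absolute constants. The lower bound holds even if only the weights of cuts have to be approximated within a factor $1\pm\epsilon$.
\end{theorem}

\begin{proof}[Proof sketch]
We attach many groups of vertices to one large clique, and hide a bit in the weight of each attachment. Groups consisting of one vertex give the first term of $\Gamma$. Cliques of size about $d$, attached with weight about $\lambda d^2$, give the second. See Appendix \ref{appC}.
\end{proof}

In these ranges, then, the dependence of \eqref{new} on all five parameters is optimal, including both logarithms.

\clearpage
\appendix
\centerline{\bf\Large Supplementary Material}

\section{Proof of Theorem \ref{main}}\label{appA}

We use the following consequence of Lieb's theorem \cite[Corollary 3.3]{Tropp}. For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,
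\begin{equation}\label{lieb}
\E\tr\exp(H+X)\le\tr\exp\big(H+\log\E\,\me^X\big).
\end{equation}
Since $\tr\exp$ is monotone in the semidefinite order, the right side is at most $\tr\me^H$ when $\E\,\me^X\preceq I$. We also need two scalar facts.

\begin{lemma}\label{scalar}
If $t>0$ and $x\le t$, then $\varphi(\beta x)/\varphi(\beta t)$ is nonincreasing in $\beta>0$. Also, $\Psi(y)\le(2/y)\me^{-y/3}$ for $y>0$.
\end{lemma}

\begin{proof}
By Taylor's formula, $\varphi(y)=\frac12y^2\me^{\kappa(y)}$, where $\kappa(y)=\ln\int_0^12(1-s)\me^{sy}\,ds$. This is the cumulant generating function of a random variable in $[0,1]$ with mean $1/3$. So $\kappa'$ is positive and nondecreasing, and $\kappa(y)\ge y/3$. The last inequality gives the second claim.

The first claim is trivial for $x=0$. Otherwise the logarithmic derivative of the ratio with respect to $\beta$ is $x\kappa'(\beta x)-t\kappa'(\beta t)$. This is negative for $x<0$, and it is nonpositive for $0<x\le t$ by the monotonicity of $\kappa'$.
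\end{proof}

\begin{proof}[Proof of Lemma \ref{conc}]
Reorder the summands so that $\beta_1\le\dots\le\beta_q$, and put $\beta_0=\beta_1$. Define
\[
Z_i=Y_1+\dots+Y_i,\qquad
\Phi_i=\frac{\tr\varphi(\beta_iZ_i)}{\varphi(\beta_it)},\qquad
c_i=\frac{-\beta_i\tr\E Y_i}{\varphi(\beta_it)} .
\]
Then $\Phi_0=0$ and $\Phi_i\ge0$. Also $c_i\ge0$, because $I+\beta_i\E Y_i\preceq\E\,\me^{\beta_iY_i}\preceq I$. Let $\nu$ be the first $i$ with $\lambda_{\max}(Z_i)\ge t$, and $\nu=\infty$ if there is none.

Write $\E_{i-1}$ for expectation given $Y_1,\dots,Y_{i-1}$. By \eqref{lieb}, $\E_{i-1}\tr\me^{\beta_iZ_i}\le\tr\me^{\beta_iZ_{i-1}}$. Subtracting $\E_{i-1}\tr(I+\beta_iZ_i)$ and dividing by $\varphi(\beta_it)$ gives
\[
\E_{i-1}\Phi_i\le\frac{\tr\varphi(\beta_iZ_{i-1})}{\varphi(\beta_it)}+c_i .
\]
On the event $\{\nu\ge i\}$ all eigenvalues of $Z_{i-1}$ are less than $t$. Lemma \ref{scalar}, applied to each eigenvalue, then bounds the first term on the right by $\Phi_{i-1}$. This event is determined by $Y_1,\dots,Y_{i-1}$, so
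\[
\E\,\Phi_{\min(\nu,q)}=\sum_{i=1}^q\E\big[\mathbf 1_{\{\nu\ge i\}}(\Phi_i-\Phi_{i-1})\big]\le\sum_{i=1}^qc_i .
\]
If $\lambda_{\max}(Z_q)\ge t$, then $\nu\le q$ and $\Phi_\nu\ge1$. Markov's inequality finishes the proof.
\end{proof}

We turn to the theorem. For each edge let $a_e=\sqrt{w_e}\,(L^+)^{1/2}\chi_e$. Working in the space $\mathbf 1^\perp$, we have
\begin{equation}\label{iso}
\sum_ea_ea_e^T=I,\qquad\|a_e\|^2=\tau_e .
\end{equation}
Let $\xi_e$ indicate that the pair $e$ is observed, and let $X=\sum_e(\xi_e/p-1)a_ea_e^T$. The approximation fails exactly when $\lambda_{\max}(X)>\epsilon$ or $\lambda_{\max}(-X)>\epsilon$.

\paragraph{Independent sampling.}
Suppose first that the $\xi_e$ are independent with mean $p$. Let $\theta=\ln(1+\epsilon)$ and $\gamma=\varphi(\theta)/\theta$. Fix a sign and set
\[
Y_e=\big(\pm(\xi_e/p-1)-\gamma\big)a_ea_e^T,\qquad
\beta_e=\frac{\theta p}{\tau_e},\qquad
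t=\epsilon-\gamma=\frac{h(\epsilon)}\theta>0 .
\]
The matrix $\beta_eY_e$ vanishes on $a_e^\perp$, and its eigenvalue on $a_e$ is $\pm\theta(\xi_e-p)-p\varphi(\theta)$. Since
\[
\E\,\me^{\pm\theta(\xi_e-p)}\le\me^{p\varphi(\pm\theta)}\le\me^{p\varphi(\theta)},
\]
we have $\E\,\me^{\beta_eY_e}\preceq I$. Next, $\beta_et=h(\epsilon)p/\tau_e$ and $-\beta_e\tr\E Y_e=p\varphi(\theta)\le p\,h(\epsilon)$. The last inequality holds because $h(\epsilon)=\sum_{j\ge2}(j-1)\theta^j/j!$. As $\sum_eY_e=\pm X-\gamma I$, Lemma \ref{conc} gives
\begin{equation}\label{ind}
P\big(\lambda_{\max}(\pm X)>\epsilon\big)\le\sum_e\frac{p\,h(\epsilon)}{\varphi(h(\epsilon)p/\tau_e)}=\sum_e\tau_e\Psi\big(h(\epsilon)p/\tau_e\big).
\end{equation}
The same argument applies to any nonzero vectors satisfying \eqref{iso}, and allows a different probability $p_e$ for each of them.

\paragraph{Sampling without replacement.}
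Keep the scaling $1/p$ fixed. The event $\lambda_{\max}(X)>\epsilon$ is preserved when pairs are added to the sample. Its probability under a uniform sample of size $j$ is therefore nondecreasing in $j$. An independent sample is uniform given its size, which is binomial with integer mean $m$. Such a binomial has median $m$ \cite{KB}, so the size is at least $m$ with probability at least $1/2$. Hence the probability of the event at size exactly $m$ is at most twice the bound \eqref{ind}.

The event $\lambda_{\max}(-X)>\epsilon$ is preserved when pairs are removed, and the same argument applies with sizes at most $m$. Adding the two bounds proves \eqref{tail}.

\paragraph{The budget.}
If $p\ge18\Lambda_\delta/\epsilon^2$, then every edge satisfies
\[
\frac{h(\epsilon)p}{\tau_e}\ge6\ln\frac{2+T(\tau_e)}\delta\ge6\ln4>8 .
\]
By Lemma \ref{scalar}, \eqref{tail} is at most $\delta^2\sum_e\tau_e/(2+T(\tau_e))^2$. List the edges as $e_1,e_2,\dots$ in decreasing order of leverage, and let $s_i$ be the sum of the first $i$ scores. Then $T(\tau_{e_i})\ge s_i$, so
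\[
\sum_e\frac{\tau_e}{(2+T(\tau_e))^2}\le\sum_i\frac{s_i-s_{i-1}}{(2+s_i)^2}\le\int_0^\infty\frac{dx}{(2+x)^2}=\frac12 .
\]
The failure probability is thus at most $\delta^2/2<\delta$. \qed

\section{Proofs of Theorems \ref{spec} and \ref{res}(a)}\label{appB}

Both proofs bound $T$ by the following observation.

\begin{lemma}\label{sub}
If a subspace $F\subseteq\mathbf 1^\perp$ satisfies $\dist(a_e,F)^2\le t/2$ for all edges $e$, then $T(t)\le2\dim F$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $F$. If $\tau_e\ge t$, then $\|\Pi a_e\|^2\ge\tau_e-t/2\ge\tau_e/2$. By \eqref{iso}, $\sum_e\|\Pi a_e\|^2=\dim F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spec}]
We apply the spectral estimate of \cite[Proposition 5]{LRH} to each tail of the spectrum, and include the calculation. Let $\phi_j$ be orthonormal eigenvectors of the normalized Laplacian, and $f_j=D^{-1/2}\phi_j$. The vectors $o_j=L^{1/2}f_j/\sqrt{\lambda_j}$, $j\ge2$, form an orthonormal basis of $\mathbf 1^\perp$. For every pair $e=\{u,v\}$,
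\begin{align}
\langle(L^+)^{1/2}\chi_e,o_j\rangle^2&=(\chi_e^Tf_j)^2/\lambda_j,\label{coords}\\
\sum_j(\chi_e^Tf_j)^2&=\frac1{d_u}+\frac1{d_v}\le\frac2d,\label{s1}\\
\sum_j(1-\lambda_j)^2(\chi_e^Tf_j)^2&=\|D^{-1/2}WD^{-1}\chi_e\|^2
=\sum_x\frac1{d_x}\Big(\frac{w_{xu}}{d_u}-\frac{w_{xv}}{d_v}\Big)^2\le\frac2{d^2}.\label{s2}
\end{align}
In \eqref{s2} we dropped the nonpositive cross terms and used $\sum_xw_{xu}^2\le d_u$.

Let $F_k$ be the span of $o_2,\dots,o_{k-1}$, which has dimension $k-2$. Put $t_k=8/d+4/(\lambda_kd^2)$ for $2\le k\le n$, and $t_{n+1}=0$. For $y>0$ we have $1/y\le2+(1-y)^2/y$. Together with $w_e\le1$ and \eqref{coords}--\eqref{s2}, this gives
\[
\dist(a_e,F_k)^2\le\sum_{j\ge k}\frac{(\chi_e^Tf_j)^2}{\lambda_j}\le\frac{t_k}2,\qquad 2\le k\le n+1 .
\]
By Lemma \ref{sub}, $T(t_k)\le2(k-2)$. In particular, every edge has $\tau_e<t_2$. Given an edge $e$, choose $2\le k\le n$ with $t_{k+1}\le\tau_e<t_k$. Then $2+T(\tau_e)\le2k$, which proves \eqref{eig}.

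For the second statement, note that
\[
\sum_j(1-\lambda_j)^2=\sum_{u,v}\frac{w_{uv}^2}{d_ud_v}\le\frac nd .
\]
So $\lambda_k\le1/2$ implies $k\le4n/d$. If instead $\lambda_k>1/2$, then $t_k\le16/d$, as $d\ge1$. Therefore
\[
\Lambda_\delta(G)\le\frac{16\ln(2n/\delta)}d+\frac{4\ln(8n/(d\delta))}{\lambda d^2}\le24\,\Gamma,
\]
where we used $n/\delta\ge4$ and $n/(d\delta)\ge2$. Now apply Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{res}(a)]
Let $x_v=(L^+)^{1/2}\mathbf 1_v$, so that $R(u,v)=\|x_u-x_v\|^2$. Fix an edge, and let $t$ be its leverage score. Its endpoints have resistance at least $t$. Extend them to a maximal set $S$ with $r(S)\ge t/8$, and let $F$ be spanned by the differences $x_u-x_v$ with $u,v\in S$. Then $\dim F\le|S|-1$.

By maximality, every $x_v$ is within distance $\sqrt{t/8}$ of some $x_u$ with $u\in S$. Since the weights are at most one, every $a_e$ is within distance $2\sqrt{t/8}=\sqrt{t/2}$ of $F$. Lemma \ref{sub} gives $2+T(t)\le2|S|$. Using $|S|/\delta\ge4$, we conclude that
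\[
t\ln\frac{2+T(t)}\delta\le8\,r(S)\ln\frac{2|S|}\delta\le12M_\delta(G).\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{res}(b) and \ref{adapt}}\label{appC}

The upper bound in Theorem \ref{adapt} is Theorem \ref{spec}. For Theorem \ref{res}(b), every $H\in\mathcal U(G)$ has $L_H\succeq L_G/2$, hence $M_\delta(H)\le2M_\delta(G)$, and Theorems \ref{main} and \ref{res}(a) apply to $H$. In both cases we read all pairs if the budget exceeds $N$.

Both lower bounds come from the next lemma. Its proof uses the change of measure argument that is standard for bandit problems; see \cite{KCG}.

\begin{lemma}\label{bits}
Let $\epsilon\le1/300$ and $\delta\le1/20$. Let $G_0$ have weights in $[0,1]$, and let $B_1,\dots,B_k$ be disjoint sets of $b\ge800\ln(20k)$ pairs each, on which its weights are at most $1/2$. Let $0<K\le8b$, and suppose that vectors $g_1,\dots,g_k$ satisfy
\[
\En_{G_0}(g_i)\le K,\qquad (\chi_e^Tg_i)^2=\mathbf 1_{\{i=j\}}\quad\text{for all }e\in B_j .
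\]
Put $B=\bigcup_iB_i$. For $z\in\{0,1\}^B$, form $G_z$ by adding $z_e/2$ to the weight of each $e\in B$. Consider an adaptive algorithm that, on every $G_z$, with probability at least $1-\delta$, estimates all $k$ numbers $\En_{G_z}(g_i)$ within a factor $1\pm\epsilon$. Then for some $z$, its expected number of queries in $B$ is at least
\[
\frac{kb}{15000}\min\left\{1,\frac{\ln(k/\delta)}{\epsilon^2K}\right\}.
\]
\end{lemma}

\begin{proof}
We may assume that no query is repeated. Let $\ell=\ln(k/\delta)$. If $\ell>b/800$, increase $\delta$ until $\ell=b/800$. This keeps $\delta\le1/20$. It also leaves the claimed bound unchanged, since $\ell/(\epsilon^2K)\ge300^2/6400>1$ afterwards. So assume $\ell\le b/800$, and set
\[
\mu=\max\{K/32,\ 200\ell\},\qquad\alpha=\mu/b\le1/4,\qquad
\eta=\max\big\{300\epsilon,\ \sqrt{200\ell/\mu}\big\}\le1 .
\]
For $\sigma\in\{0,1\}^k$, draw the bits $z_e$ independently, with mean $\alpha(1+\eta\sigma_i)$ on $B_i$.

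\emph{The algorithm recovers $\sigma$.} Let $X_i=\sum_{e\in B_i}z_e$, whose mean is $\mu(1+\eta\sigma_i)\in[\mu,2\mu]$. By the scalar Chernoff bound,
\[
P\big(|X_i-\E X_i|>\eta\mu/4\big)\le2\me^{-\eta^2\mu/96}\le2\me^{-2\ell}\le\delta/k .
\]
With probability at least $1-2\delta$, none of these $k$ events occurs and the algorithm succeeds. In that case $X_i\le3\mu$. Since $\En_{G_z}(g_i)=\En_{G_0}(g_i)+X_i/2$ and $G_0$ is fixed, the output determines $X_i$ with error at most
\[
\epsilon(2K+X_i)\le67\epsilon\mu<\eta\mu/4 .
\]
It therefore determines $\mu(1+\eta\sigma_i)$ with error less than $\eta\mu/2$. Rounding gives an estimate $\hat\sigma$ that equals $\sigma$ with probability at least $1-2\delta$.

\emph{Recovery needs many queries.} Let $P_\sigma$ be the law of the algorithm's random seed, queries and answers. Let $Q_i$ count its queries in $B_i$, and let $\sigma^i$ be $\sigma$ with bit $i$ flipped. The relative entropy of a Bernoulli law of mean $x$ from one of mean $y$ is at most $(x-y)^2/(y(1-y))$. For our two means this is at most $2\eta^2\alpha$, in either order. The chain rule, followed by data processing for the event $\{\hat\sigma=\sigma\}$, gives
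\[
2\eta^2\alpha\,\E_\sigma Q_i\ \ge\ \mathrm{KL}(P_\sigma\|P_{\sigma^i})\ \ge\ (1-2\delta)\ln\frac1{P_{\sigma^i}(\hat\sigma=\sigma)}-\ln2 .
\]
Average over uniform $\sigma$ and $i$. The average of $P_{\sigma^i}(\hat\sigma=\sigma)$ equals that of $P_\sigma(\hat\sigma=\sigma^i)$. The latter is at most $2\delta/k$, because for fixed $\sigma$ these are $k$ disjoint error events. By Jensen's inequality and $\ell\ge\ln20$, the average of the right side is at least $0.9(\ell-\ln2)-\ln2\ge0.4\ell$.

The average of $\E_\sigma\sum_iQ_i$ is therefore at least $kb\ell/(5\eta^2\mu)$, and some fixed $z$ has at least this expectation. Finally, $300\epsilon\le1$ gives $\eta^2\mu\le\max\{3000\epsilon^2K,\ 200\ell\}$, which proves the lemma.
\end{proof}

In both applications $b\ge n/2$ and $k\le n$, so $b\ge800\ln(20k)$ once $n$ exceeds an absolute constant.

\begin{proof}[Proof of the lower bound in Theorem \ref{res}(b)]
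Let $S$ attain $M_\delta(G)$, and write $s=|S|$ and $r=r(S)$. Comparison with the complete graph gives $r\ge2/n$. For $v\in S$, let $f_v$ equal $1$ at $v$, vanish on the rest of $S$, and be harmonic outside $S$. By the maximum principle, $f_v\ge0$ and $\sum_vf_v\equiv1$.

The Schur complement of $L$ onto $S$ is the Laplacian of a connected graph on $S$ with the same effective resistances, in which $v$ has degree $\En_G(f_v)$. The leverage scores of this graph sum to $s-1$, and all its resistances are at least $r$. Its total weight is thus at most $(s-1)/r$, and
\[
\sum_{v\in S}\En_G(f_v)\le2(s-1)/r .
\]
Let $g_v=\max\{2f_v-1,0\}$. These vectors have disjoint supports, $g_v(v)=1$, and $\En_G(g_v)\le4\En_G(f_v)$. The number $s'$ of vertices $v$ with $\En_G(g_v)\le16/r$ therefore exceeds $(s+1)/2$. In particular, $s'\ge2$.

Among these vertices keep the $k=\lfloor s'/2\rfloor\ge s/6$ whose vectors have the smallest supports. These supports cover at most $n/2$ vertices. Let $U$ be the set of uncovered vertices, and for each kept $v$ let $B_v$ consist of the pairs joining $v$ to $U$.

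Lemma \ref{bits} applies with $G_0$ equal to $G$ with all weights halved, $b=|U|\ge n/2$, and $K=8/r\le8b$. Every $G_z$ belongs to $\mathcal U(G)$. A uniform sample contains $pkb$ pairs of $B$ in expectation, so accuracy requires
\[
p\ge\frac1{15000}\min\left\{1,\frac{r\ln(k/\delta)}{8\epsilon^2}\right\}.
\]
Since $s/\delta\ge40$, we have $\ln(k/\delta)\ge\frac12\ln(s/\delta)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{adapt}]
Let $1\le s\le n/4$ be an integer, and let $0<K\le sn/4$. Take $k=\lfloor n/(2s)\rfloor\ge n/(4s)$ disjoint groups $V_i$ of size $s$. Let $U$ be the set of remaining vertices, so that $|U|\ge n/2$. Let $B_i$ consist of the $b=s|U|$ pairs between $V_i$ and $U$.

The graph $G_0$ has weight $1$ inside $U$ and inside each group, weight $K/b\le1/2$ on each $B_i$, and weight zero elsewhere. Lemma \ref{bits} applies with $g_i=\mathbf 1_{V_i}$, and $kb\ge n^2/8$. The energies of these vectors are cut weights. Hence approximating the cuts of every $G_z$ takes
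\begin{equation}\label{lb}
\Omega\left(n^2\min\left\{1,\frac{\ln(k/\delta)}{\epsilon^2K}\right\}\right)
\end{equation}
queries. It remains to choose $s$ and $K$ so that every $G_z$ lies in the required class.

We claim that $\lambda_2(G_z)\ge1/(4\omega)$ for all $z$, where $\omega=1+s(s-1)/K$. Given $f$, subtract a constant so that $\sum_{u\in U}f(u)=0$. Let $\En_U$ and $\En_B$ be its energies in $G_z$ inside $U$ and on $B$. Then $\En_U=|U|\sum_{u\in U}f(u)^2$. All degrees are at most $n$, so $\sum_{u\in U}d_uf(u)^2\le2\En_U$.

A vertex $v\notin U$ has $\sum_{u\in U}w_{uv}\ge K/s$, and hence $d_v\le\omega\sum_{u\in U}w_{uv}$. There are at most $|U|$ such vertices, so
\[
\sum_{v\notin U}d_vf(v)^2\le\omega\sum_{v\notin U}\sum_{u\in U}w_{uv}\big(2(f(v)-f(u))^2+2f(u)^2\big)\le2\omega(\En_B+\En_U).
\]
Thus $\sum_vd_vf(v)^2\le4\omega\,\En_{G_z}(f)$. This proves the claim, since $\lambda_2$ is the minimum over nonconstant $f$ of $\En_{G_z}(f)/\min_a\sum_vd_v(f(v)-a)^2$.

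The vertices of $U$ always have degree at least $n/2-1\ge d$. We make two choices of parameters.

First take $s=1$ and $K=d$. All degrees are at least $d$, and $\lambda_2\ge1/4\ge\lambda$. Since $k\ge n/4$, the bound \eqref{lb} gives the first term of $\Gamma$.

Next take $s=\lceil d\rceil+1$ and $K=8\lambda s^2$. For large $n$ we have $s\le\min\{3d,n/4\}$, and $K\le s^2\le sn/4$. All degrees are at least $d$. Also $\omega\le1+1/(8\lambda)\le1/(4\lambda)$, so $\lambda_2\ge\lambda$. Here $K\le72\lambda d^2$ and $k\ge n/(12d)$. Since $n/(d\delta)\ge160$, it follows that $\ln(k/\delta)\ge\frac12\ln(n/(d\delta))$, and \eqref{lb} gives the second term of $\Gamma$.

The larger of the two bounds is $\Omega(n^2\min\{1,\Gamma/\epsilon^2\})$.
\end{proof}

\end{document}
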